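# Exploding Gradients in the Path Space of ReLU Recurrent Networks: A Sharp Converse to the Spectral Norm Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent neural network (RNN) with ReLU activations cannot have exploding gradients if its recurrent matrix has spectral norm at most one. The converse fails, because rescaling the hidden nodes changes this norm without changing the function. The corresponding quantity on path space is ν, the smallest spectral norm over all rescalings. In this work, we prove that ν determines the worst-case growth rate ρ of the gradient up to a factor independent of the width:

$$\rho\le \nu\le 2K_G\,\rho ,$$

where $K_G<1.783$ is Grothendieck's constant. The constant $2K_G$ is best possible. Actual inputs attain the rate ρ when the input matrix has full row rank. For a generic network with $h$ hidden nodes and $2\le d<h$ inputs, the optimal factor has order $h/d$. For feedforward networks with $L$ hidden layers, the exact constant is $\pi(2K_G)^{L-1}$. We then show that the standard semidefinite stability test computes ρ within a factor $K_G+\frac12$, and that any factor below $K_G$ is NP-hard under the Unique Games Conjecture.

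## 1 Introduction

Exploding and vanishing gradients are the classical obstacle to training an RNN (Bengio et al., 1994). The usual diagnostic is the spectral norm of the recurrent matrix. If it is below one, all gradients vanish, so a norm above one is necessary for explosion (Pascanu et al., 2013).

For ReLU networks, this diagnostic is not a property of the model. The networks are positively scale-invariant, and rescaling hidden nodes can make the norm arbitrarily large. Path space removes this redundancy (Meng et al., 2019). The paper *Path Space for Recurrent Neural Networks with ReLU Activations* (Anonymous, n.d.) constructs it for RNNs, and shows that paths with at most one recurrent edge determine the values of paths of every length.

However, that construction does not say which points of path space have exploding gradients. A gradient over $T$ steps is a signed sum over exponentially many paths, and the input chooses which of them are active. Norms of the path values ignore the signs, and they misjudge the growth rate by a power of the width (Section 5.2). The general guarantee for quadratic Lyapunov functions also loses a factor $\sqrt h$.

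In this work, we remove the dependence on the width, in three steps. First, we prove that an RNN whose gradients explode under no activation sequence can be rescaled to spectral norm less than $3.57$, and we identify the exact threshold as $2K_G$. Second, we determine what is lost when the input is too narrow to produce every activation sequence. Third, we show that one rescaling controls the input, recurrent and output matrices together, and we find the exact constant for feedforward networks of every depth.

Next, we turn to computation. We prove that one family of semidefinite programs, built from the basis paths, estimates the growth rate within a factor $2.29$. The same argument gives a width-independent guarantee for the Lipschitz estimator LipSDP at every depth.

Finally, we construct RNNs whose growth rate equals the $\infty\to1$ norm of any given matrix. They establish the sharpness of the rescaling constants and the hardness of approximation.

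## 2 Background

This section fixes notation and describes the closest earlier results.

### 2.1 Path Representation of the Gradient

A ReLU RNN with $d$ inputs and $h$ hidden nodes computes

$$s_t=\sigma(Bx_t+Ws_{t-1}),\qquad y_t=Cs_t,\qquad s_0=0,$$

where $\sigma(z)=\max(z,0)$. A *rescaling* replaces $(B,W,C)$ by $(DB,DWD^{-1},CD^{-1})$, with $D$ positive and diagonal. It preserves the function and all path values.

A *pattern* is a diagonal matrix with diagonal entries in $\{0,1\}$. A *sign matrix* is one with diagonal entries in $\{\pm1\}$. If the pattern $\Delta_t$ records the active nodes at step $t$, backpropagation through $T$ steps uses the matrix

$$J_T(x)=\Delta_TW\cdots\Delta_1W. \tag{1}$$

Its $(k,j)$ entry sums the products of weights along the active paths from node $j$ to node $k$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm.

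For a real matrix $A$, put

$$\mathrm{opt}(A)=\max_{\alpha_i,\beta_j=\pm1}\sum_{j,i}A_{ji}\beta_j\alpha_i,\qquad \mathrm{sdp}(A)=\max_{\|a_i\|=\|b_j\|=1}\sum_{j,i}A_{ji}\langle b_j,a_i\rangle ,$$

where the vectors may have any dimension. Grothendieck's constant is

$$K_G=\sup_{A\neq0}\ \mathrm{sdp}(A)/\mathrm{opt}(A). \tag{2}$$

It satisfies $1.676<K_G<1.783$ (see Pisier, 2012, and Saha et al., 2026, for recent bounds).

### 2.2 Related Works

Diagonal scaling is a standard sufficient test for stability. Buehner & Young (2006) applied it to echo state networks. In robust control, it is exact against perturbations with unlimited memory (Shamma, 1994), and it can be off by an unbounded factor against constant complex perturbations (Treil, 2000). Activation patterns vary in time but have no memory, so neither result applies.

The growth rate studied here is a joint spectral radius (Rota & Strang, 1960) of $2^h$ matrices. The best ellipsoidal norm approximates it within $\sqrt h$ (Blondel et al., 2005). The matrix cube theorem of Ben-Tal & Nemirovski (2002) gives a constant-factor test for the existence of such a norm, but does not remove the factor $\sqrt h$. Semidefinite tests for neural networks appear in Barabanov & Prokhorov (2002) and Fazlyab et al. (2019). Wang et al. (2022) used Grothendieck-type inequalities to bound their error for one hidden layer and a scalar output. We know of no earlier width-independent guarantee for deeper or recurrent networks.

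Our tools come from Banach lattices. Lemma 2 is Krivine's (1974) form of Grothendieck's inequality. Using it to make an operator bounded on a weighted $\ell_2$ space is the change-of-density idea of Johnson & Jones (1978). Friedland (2020) related absolute norms to products with diagonal sign matrices. The upper bound in Theorem 1 is a short combination of these ideas. The proof of Theorem 2(b) borrows the derivation of Grothendieck's inequality from Kashin decompositions (see Pisier, 2012). To our knowledge, the sharpness of Theorem 1 and the statements of Theorems 2–6 are new.

## 3 Gradient Growth in Path Space

In this section, we define the growth rate and the rescaled norm, and then compare them.

### 3.1 Definition of the Growth Rate

For a finite set $\mathcal G$ of diagonal matrices, let

$$\rho_{\mathcal G}(W)=\lim_{T\to\infty}\ \max_{G_t\in\mathcal G}\|G_TW\cdots G_1W\|^{1/T}.$$

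By submultiplicativity, the limit exists and equals the infimum over $T$. The product is linear in each $G_t$, so

$$\mathcal G\subseteq c\cdot\mathrm{conv}(\mathcal G'\cup-\mathcal G')\quad\Longrightarrow\quad\rho_{\mathcal G}\le c\,\rho_{\mathcal G'}. \tag{3}$$

**Definition 1 (Growth rates).** *The growth rate of the network is*

$$g(B,W)=\limsup_{T\to\infty}\ \max_x\|J_T(x)\|^{1/T}.$$

*We write $\rho(W)$ for $\rho_{\mathcal G}(W)$ when $\mathcal G$ consists of all patterns, and $\rho_\pm(W)$ when it consists of all sign matrices.*

Call a pattern *forced* if it marks the positive entries of a vector $Be$ that has no zero entry. Feeding a large multiple of $e$ produces this pattern, whatever the previous state. Hence

$$\rho_{\mathrm{forced}}(W)\le g(B,W)\le\rho(W). \tag{4}$$

If $B$ has rank $h$, all patterns are forced and $g=\rho$. Thus ρ is the best bound on $g$ that depends only on $W$. Large inputs are not essential, since multiplying the whole input sequence by a positive number preserves its patterns.

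**Definition 2 (Rescaled norm).** *$\nu(W)=\inf_D\|DWD^{-1}\|$, where $D$ ranges over positive diagonal matrices.*

Both ρ and ν are unchanged when $W$ is conjugated by any invertible diagonal matrix. They are therefore functions of the basis paths. Indeed, the Skeleton Method of Anonymous (n.d.) selects a nonzero input weight $b_j$ and a nonzero output weight $c_j$ at each hidden node. Its basis contains paths with values $v_j=b_jc_j$ and $v_{jk}=b_jW_{kj}c_k$. The matrix

$$V_{kj}=v_{jk}/v_j=c_kW_{kj}c_j^{-1} \tag{5}$$

is diagonally conjugate to $W$.

### 3.2 Bounding the Rescaled Norm by the Growth Rate

**Theorem 1.** *Every real square matrix satisfies*

$$\rho(W)\le\nu(W)\le2K_G\,\rho(W).$$

*No smaller constant than $2K_G$ is valid for all widths.*

Suppose that $B$ has rank $h$. If $\nu<1$, all gradients vanish exponentially. If $\nu>2K_G$, they explode: at every horizon $T$, some input has $\|J_T\|\ge(\nu/2K_G)^T$. For every $c<2K_G$, there is a network with $\nu>c$ whose gradients all vanish.

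All proofs are in the Appendix, and we describe the idea here. By duality, if no rescaling has a small norm, then a *vector-valued* signal grows by a factor ν at every node. A bound on all activation sequences gives a norm on scalar signals that ignores the signs of the coordinates. Grothendieck's inequality transfers this bound from scalar to vector-valued signals. The factor 2 arises because a sign matrix is a difference of two patterns.

The next theorem treats networks with fewer inputs than hidden nodes.

**Theorem 2.**

*(a) Let $2\le d<h$, and suppose that every $d$ rows of $B$ are linearly independent. Then*

$$g(B,W)\le\nu(W)\le\frac{2K_G\,h}{d-1}\,g(B,W).$$

*For all such $d$ and $h$, some network of this kind has $\nu\ge h$ and $g\le d/2+1$. Thus the order $h/d$ is optimal.*

*(b) There is an absolute constant $C_0$ such that, for every $W$ with $h\ge2$, some input matrix $B$ with at most $C_0\log h$ columns satisfies $\nu(W)\le C_0\,g(B,W)$.*

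The hypothesis of part (a) holds for almost every input matrix. Part (b) shows that a narrow input layer does not by itself protect a network from explosion.

### 3.3 Input Weights, Output Weights and Finite Depth

A rescaling that makes $W$ small might make $B$ or $C$ very large. This can be avoided.

**Theorem 3.** *Suppose that every hidden node lies on an input–output path of nonzero value. Let $r>0$, and suppose that*

$$\|C\Delta_kW\cdots\Delta_1W\Delta_0B\|\le\Gamma r^k$$

*for all $k\ge0$ and all patterns. If $a>2K_Gr$ and $\gamma>\pi\Gamma a/(a-2K_Gr)$, then some rescaling has*

$$\|W\|<a\qquad\text{and}\qquad\|B\|\,\|C\|<\gamma .$$

When $B$ has rank $h$, the hypothesis says exactly that $\|\partial y_{t+k}/\partial x_t\|\le\Gamma r^k$ almost everywhere. A bound on the function then gives bounds on all three weight matrices, with no dependence on any dimension.

Now consider a feedforward network with $L\ge1$ hidden layers and weight matrices $W_0,\dots,W_L$. Put

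$$\Gamma=\max_{\Delta_1,\dots,\Delta_L}\|W_L\Delta_L\cdots W_1\Delta_1W_0\|,\qquad \Pi=\inf_{\text{rescalings}}\ \prod_{\ell=0}^L\|W_\ell\| .$$

Suitable biases produce any patterns near the zero input. So Γ is the largest Lipschitz constant over all biases, and hence the best Lipschitz bound that uses only the weights.

**Theorem 4.** *$\Gamma\le\Pi\le\pi(2K_G)^{L-1}\Gamma$. The constant is best possible for every $L$.*

## 4 Certification Algorithm in Path Space

In this section, we estimate ρ in polynomial time. Let $\tau(W)$ be the infimum of the numbers $r>0$ for which some $P\succ0$ and some diagonal $\Lambda\succeq0$ satisfy

$$z'^\top Pz'-r^2z^\top Pz+2z'^\top\Lambda(Wz-z')\le0\qquad\text{for all }z,z'. \tag{6}$$

This is the usual sector test, also called the circle criterion. It too is invariant under diagonal conjugation.

> **Path Test**
>
> (1) Form the matrix $V$ of Eq. (5) from the basis paths, or use $W$ itself.
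>
> (2) Split its graph into strongly connected components.
>
> (3) For each component, bisect on $r$ in the semidefinite condition (6). Return the largest of the resulting values.

The feedforward analogue is LipSDP (Fazlyab et al., 2019). Its value $\Gamma_{\rm sdp}$ is the infimum of the numbers $\gamma>0$ for which some diagonal $\Lambda_\ell\succeq0$ satisfy, for all $z_0,\dots,z_L$,

$$\|W_Lz_L\|^2-\gamma^2\|z_0\|^2+2\sum_{\ell=1}^Lz_\ell^\top\Lambda_\ell(W_{\ell-1}z_{\ell-1}-z_\ell)\le0. \tag{7}$$

**Theorem 5.** *For all widths,*

$$\rho\le\tau\le\left(K_G+\tfrac12\right)\rho\qquad\text{and}\qquad\Gamma\le\Gamma_{\rm sdp}\le\left(K_G+\tfrac12\right)^L\Gamma .$$

**Theorem 6.** *Let $1<c<\pi/2$. It is NP-hard to approximate $\rho(W)$ within a factor $c$, or to approximate Γ within $c^{L-1}$ for any fixed $L\ge2$. Under the Unique Games Conjecture, the same holds for all $1<c<K_G$.*

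**Computational Cost Analysis.** Each bisection step solves a semidefinite program with matrices of order at most $2h$. Its size does not depend on the sequence length. For rational weights, the Path Test finds τ on each component within a factor $1+\varepsilon$, in time polynomial in the input length and $\log(1/\varepsilon)$ (Appendix C). Under the Unique Games Conjecture and $\mathrm P\ne\mathrm{NP}$, the best polynomial-time ratio for ρ therefore lies between $K_G$ and $K_G+\frac12$.

**Remark.** In a stacked RNN, the one-step Jacobian is block triangular, so Theorem 1 applies layer by layer. In a recurrent convolutional layer with periodic boundary, we can average $D^2$ over translations in the inequality $W^\top D^2W\preceq r^2D^2$. One scale per feature map therefore suffices.

## 5 Examples

This section presents the extremal networks and compares ν with other scale-invariant quantities.

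### 5.1 Extremal Networks

Let $A$ be a nonzero $n\times n$ matrix. Take $2n^2$ hidden nodes $(i,j,s)$, where $1\le i,j\le n$ and $s=\pm1$. Define

$$(Ez)_{ijs}=s\,z_j,\qquad (Rx)_i=\sum_{j,s}x_{ijs},\qquad W_A=EAR .$$

The two nodes $(i,j,\pm1)$ act as a switch. Their activation statuses decide whether coordinate $j$ is added to coordinate $i$, subtracted from it, or ignored.

**Proposition 1.** *$\rho(W_A)=\mathrm{opt}(A)$, $\ \nu(W_A)\ge2\,\mathrm{sdp}(A)$, and $\tau(W_A)\ge\mathrm{sdp}(A)$.*

### 5.2 Other Scale-Invariant Quantities

Every matrix in Table 1 has $\rho=1$. We write spr for the spectral radius and $\circ$ for the entrywise product.

**Table 1:** Quantities that do not determine the growth rate.

| Quantity | Matrix $W$ | Value |
|---|---|---|
| $\mathrm{spr}(W)$ | $W_A$ with $\mathrm{opt}(A)=1$ | $0$ |
| Growth of the $\ell_1$ path norm, $\mathrm{spr}(\lvert W\rvert)$ | Orthogonal Hadamard matrix | $\sqrt h$ |
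| Growth of the $\ell_2$ path norm, $\mathrm{spr}(W\circ W)^{1/2}$ | $\mathbf 1\mathbf 1^\top/h$ | $1/\sqrt h$ |
| Spectral norm of the balanced rescaling | Eq. (8) | $(h/2)^{1/4}$ |

The first row follows from $RE=0$. In the last row, $h=2n$ and

$$W=\begin{pmatrix}0&n^{-1/4}I\\ n^{-3/4}\mathbf 1\mathbf 1^\top&0\end{pmatrix}. \tag{8}$$

This matrix is balanced, meaning that the incoming and outgoing weights of each node have equal Euclidean norms. In the last three rows $\mathrm{spr}(W)=\nu(W)=1$, which forces $\rho=1$.

## 6 Conclusion

We have located the region of exploding gradients in the path space of a ReLU RNN, up to a constant factor in the recurrent weights. There are three main findings.

1. **The spectral norm criterion has a converse.** It holds after optimal rescaling, with exact constant $2K_G$.
2. **The converse applies to actual inputs.** The extra loss for a generic narrow input layer has order $h/d$.
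3. **The standard semidefinite test is nearly optimal.** Its ratio is within $\frac12$ of the Unique Games hardness bound.

These are worst-case statements, and they do not describe gradients on a particular data distribution. We have not determined the exact ratio of the semidefinite test within $[K_G,K_G+\frac12]$.

## References

Anonymous. Path space for recurrent neural networks with ReLU activations. Manuscript under double-blind review, n.d.

N. Barabanov and D. Prokhorov. Stability analysis of discrete-time recurrent neural networks. *IEEE Trans. Neural Networks*, 2002.

A. Ben-Tal and A. Nemirovski. On tractable approximations of uncertain linear matrix inequalities affected by interval uncertainty. *SIAM J. Optim.*, 2002.

Y. Bengio, P. Simard, and P. Frasconi. Learning long-term dependencies with gradient descent is difficult. *IEEE Trans. Neural Networks*, 1994.

V. Blondel, Y. Nesterov, and J. Theys. On the accuracy of the ellipsoid norm approximation of the joint spectral radius. *Linear Algebra Appl.*, 2005.

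J. Briët, O. Regev, and R. Saket. Tight hardness of the non-commutative Grothendieck problem. *Theory of Computing*, 2017.

M. Buehner and P. Young. A tighter bound for the echo state property. *IEEE Trans. Neural Networks*, 2006.

M. Fazlyab, A. Robey, H. Hassani, M. Morari, and G. Pappas. Efficient and accurate estimation of Lipschitz constants for deep neural networks. *NeurIPS*, 2019.

S. Friedland. Infimum of a matrix norm of A induced by an absolute vector norm. Preprint, 2020.

W. Johnson and L. Jones. Every $L_p$ operator is an $L_2$ operator. *Proc. Amer. Math. Soc.*, 1978.

W. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.*, 1984.

J.-L. Krivine. Théorèmes de factorisation dans les espaces réticulés. *Séminaire Maurey–Schwartz*, 1974.

Q. Meng et al. G-SGD: Optimizing ReLU neural networks in its positively scale-invariant space. *ICLR*, 2019.

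R. Pascanu, T. Mikolov, and Y. Bengio. On the difficulty of training recurrent neural networks. *ICML*, 2013.

G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.

G. Pisier. Grothendieck's theorem, past and present. *Bull. Amer. Math. Soc.*, 2012.

P. Raghavendra and D. Steurer. Towards computing the Grothendieck constant. *SODA*, 2009.

G.-C. Rota and G. Strang. A note on the joint spectral radius. *Indag. Math.*, 1960.

R. Saha, A. Li, A. Xue, S. Chaudhuri, A. Klivans, P. Kothari, and R. Meka. New lower and upper bounds for the Grothendieck constant. arXiv:2608.11158, 2026.

J. Shamma. Robust stability with time-varying structured uncertainty. *IEEE Trans. Automat. Control*, 1994.

S. Treil. The gap between complex structured singular value μ and its upper bound is infinite. Preprint, 2000.

Z. Wang, G. Prakriya, and S. Jha. A quantitative geometric approach to neural-network smoothness. *NeurIPS*, 2022.

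# Appendix

## A Tools

For a matrix $X$, let $X_i$ be its $i$-th row and $[X]$ the vector of its row lengths. Inequalities between vectors are entrywise.

A seminorm $N$ is *absolute* if $N(Sz)=N(z)$ for every sign matrix $S$. Such a seminorm is monotone: if $|z|\le|z'|$, then $z$ is a convex combination of sign changes of $z'$, so $N(z)\le N(z')$.

If a seminorm satisfies $N(\Delta z)\le N(z)$ for all patterns, put $\bar N(z)=\max_SN(Sz)$. This seminorm is absolute. Since $S$ is a difference of two patterns,

$$N\le\bar N\le2N. \tag{9}$$

**Lemma 1.** *Let $\mathcal K$ be a finite product of positive semidefinite cones. Let $\mathcal L$ be a linear map from symmetric matrices to the ambient space of $\mathcal K$. At least one of the following holds:*

*(i) Some $p$ in the interior of $\mathcal K$ has $\langle p,\mathcal L(zz^\top)\rangle<0$ for all $z\ne0$.*

*(ii) Some matrix $X\ne0$ has $\mathcal L(XX^\top)\in\mathcal K$.*

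*Proof.* The set $\{\mathcal L(Z):Z\succeq0,\ \mathrm{tr}\,Z=1\}$ is compact and convex. If it meets $\mathcal K$, factor $Z=XX^\top$. Otherwise, separation gives a vector $p$ whose inner product is negative on this set and nonnegative on $\mathcal K$. Since $\mathcal K$ is self-dual, $p\in\mathcal K$. By compactness, we may move $p$ slightly into the interior. ∎

For a list of scalar quadratic forms, (i) says that some combination with positive coefficients is negative definite. Alternative (ii) says that each form has a nonnegative sum over the columns of $X$.

**Lemma 2 (Krivine).** *Let $N,N'$ be absolute seminorms with $N'(Mz)\le N(z)$ for all $z$. Then, for every matrix $X$,*

$$N'([MX])\le K_G\,N([X]).$$

*If $N$ or $N'$ is a positive multiple of the Euclidean norm, $K_G$ can be replaced by $\sqrt{\pi/2}$.*

*Proof.* By Hahn–Banach, choose $w$ with $\langle w,\cdot\rangle\le N'$ and $\langle w,[MX]\rangle=N'([MX])$. Let $a_j$ and $b_i$ be unit vectors in the directions of $X_j$ and $(MX)_i$, chosen arbitrarily for zero rows. By Eq. (2),

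$$N'([MX])=\sum_{i,j}w_iM_{ij}\|X_j\|\langle b_i,a_j\rangle\le K_G\max_{S,S'}\langle w,S'MS[X]\rangle\le K_G\,N([X]).$$

For the last claim, we may assume that the multiple is one. Let ξ be a standard Gaussian vector, so that $[Z]=\sqrt{\pi/2}\ \mathbb E|Z\xi|$ for every $Z$. If $N$ is Euclidean, then

$$N'([MX])\le\sqrt{\pi/2}\ \mathbb E\,N'(MX\xi)\le\sqrt{\pi/2}\ \mathbb E\|X\xi\|\le\sqrt{\pi/2}\,\|X\|_F .$$

If $N'$ is Euclidean, choose $Y$ with $\|Y\|_F=1$ and $\langle Y,MX\rangle=\|MX\|_F$. Then

$$\|MX\|_F\le\langle[M^\top Y],[X]\rangle=\sqrt{\pi/2}\ \mathbb E\max_S\langle Y\xi,MS[X]\rangle\le\sqrt{\pi/2}\,N([X]).\qquad∎$$

## B Proof of Theorems

### B.1 Proof of Proposition 1

Write $W=W_A$, and abbreviate $\mathrm{opt}(A)$ and $\mathrm{sdp}(A)$ to opt and sdp.

**The growth rate.** The $(i,j)$ entry of $Q=R\Delta E$ is $\Delta_{ij+}-\Delta_{ij-}$. So $Q$ ranges over all matrices with entries in $\{0,\pm1\}$, and

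$$\|QAz\|_\infty\le\|Az\|_1\le\mathrm{opt}\cdot\|z\|_\infty .$$

The product (1) equals $\Delta_TEA(Q_{T-1}A)\cdots(Q_1A)R$. Hence $\rho\le\mathrm{opt}$.

For optimal signs $\alpha,\beta$, choose Δ with $Q=\alpha\beta^\top$. Then $QA\alpha=\mathrm{opt}\cdot\alpha$. The matrices $QA$ and $\Delta W$ have the same nonzero eigenvalues, so $\rho\ge\mathrm{opt}$.

**The rescaled norm.** Let $Z$ and $U$ have $n$ rows, those of $U$ being unit vectors. Let $Z\star U$ be the matrix whose row $(i,j,s)$ is $\|Z_j\|U_i$. Then

$$[Z\star U]=[EZ],\qquad R(Z\star U)=2\Big(\sum_j\|Z_j\|\Big)U. \tag{10}$$

Take the rows of $U$ to be optimal vectors $a_i$ for sdp, and put $Z=AU$. Then $\sum_j\|Z_j\|=\mathrm{sdp}$. The nonzero matrix $X=Z\star U$ satisfies $WX=2\,\mathrm{sdp}\cdot EZ$. Thus $\|DWX\|_F=2\,\mathrm{sdp}\,\|DX\|_F$ for every $D$, and $\nu\ge2\,\mathrm{sdp}$.

**The sector test.** Put $H=(EZ+X)/2$ and $H'=\mathrm{sdp}\cdot H$. Since $RE=0$, we have $WH=\mathrm{sdp}\cdot EZ$, and in particular $H\ne0$. Each row of $H'$ is orthogonal to the corresponding row of

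$$WH-H'=\mathrm{sdp}\cdot(EZ-X)/2,$$

because $[EZ]=[X]$. Summing (6) over the columns of $(H,H')$ gives $(\mathrm{sdp}^2-r^2)\,\mathrm{tr}(H^\top PH)\le0$. So $\tau\ge\mathrm{sdp}$. ∎

### B.2 Proof of Theorem 1

Patterns commute with $D$ and have norm at most one, so $\rho\le\nu$.

Assume $\nu>0$, and apply Lemma 1 to the forms $(Wz)_i^2-\nu^2z_i^2$. In case (i), the matrix $D=\mathrm{diag}(\sqrt{p_i})$ would satisfy $\|DWD^{-1}\|<\nu$, which is impossible. Hence there is a matrix $X\ne0$ with

$$[WX]\ge\nu\,[X]. \tag{11}$$

For $r>\rho_\pm(W)$, define the Rota–Strang norm

$$N(z)=\sup_{k\ge0}\ r^{-k}\max_{S_0,\dots,S_k}\|S_kW\cdots S_1WS_0z\|. \tag{12}$$

It is finite by the choice of $r$, and absolute because of the factor $S_0$. Since the identity is a sign matrix, $N(Wz)\le rN(z)$. By Eq. (11) and Lemma 2,

$$\nu N([X])\le N([WX])\le K_G\,rN([X]).$$

Letting $r$ decrease to $\rho_\pm$ gives

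$$\nu\le K_G\,\rho_\pm . \tag{13}$$

Each sign matrix is a difference of two patterns, so $\rho_\pm\le2\rho$ by (3). This proves the upper bound. Proposition 1 and Eq. (2) show that its constant is optimal. ∎

### B.3 Proof of Theorem 2

**Part (a).** The inequality $g\le\nu$ follows from (4) and Theorem 1.

Fix a sign matrix $S$ and a set $I$ of $d-1$ nodes. Choose $e\ne0$ such that $Be$ vanishes on $I$. By the independence assumption, it vanishes nowhere else. Choose $e'$ such that $Be'$ agrees on $I$ with the diagonal of $S$.

For small $\eta>0$, the vectors $e\pm\eta e'$ force two patterns. Their difference equals $S$ on $I$ and zero elsewhere. The average of these differences over all $I$ is $\frac{d-1}{h}S$. By (3) and (4), $\rho_\pm\le\frac{2h}{d-1}g$. Now apply (13).

For sharpness, let $B_{jk}=j^k$ for $1\le k\le d$. Every $d$ rows are independent, by the Vandermonde determinant. Let $W=\mathbf 1w^\top$ with $w_j=(-1)^j$. Cauchy–Schwarz gives

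$$\|DWD^{-1}\|=\|D\mathbf 1\|\,\|D^{-1}w\|\ge h.$$

At each step, the pre-activation of node $j$ is a polynomial in $j$ of degree at most $d$. Between two consecutive runs of active nodes, this polynomial has at least two roots, counted with multiplicity. So there are at most $d/2+1$ runs. Each contributes at most one to $|w^\top\Delta\mathbf 1|$. Since

$$J_T=\Delta_T\mathbf 1w^\top\prod_{t<T}(w^\top\Delta_t\mathbf 1),$$

we get $g\le d/2+1$.

**Part (b).** We use two classical results.

- *Johnson–Lindenstrauss (1984).* For any $2h$ vectors, some linear map into $\mathbb R^m$, with $m=O(\log h)$, preserves each of their lengths within a factor $\sqrt2$.
- *Kashin's theorem* (Pisier, 1989, Chapter 6). There is an absolute $c>0$ with the following property. For $n=3m$, with probability greater than $1/2$, a uniformly random $2m$-dimensional subspace of $\mathbb R^n$ satisfies $\|v\|_1\ge c\sqrt n\|v\|$ for all its vectors $v$.

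Assume $\nu>0$. Apply the first result to the rows of $X$ and $WX$ in (11). We obtain a nonzero $X$ with $m$ columns such that $Y=WX$ satisfies $[Y]\ge\frac\nu2[X]$.

By the second result, there is an orthogonal decomposition $\mathbb R^n=H_0\oplus H_1\oplus H_2$ into $m$-dimensional spaces such that both $H_1^\perp$ and $H_2^\perp$ satisfy Kashin's inequality. Identify $\mathbb R^m$ with $H_0$.

For a unit vector $a\in H_0$, extend the functional $\langle a,\cdot\rangle$ from $H_1^\perp$ to $\ell_1^n$ by Hahn–Banach. This gives $\tilde a\in a+H_1$ with $\|\tilde a\|_\infty\le1/(c\sqrt n)$. Likewise, a unit vector $b\in H_0$ has a representative $\tilde b\in b+H_2$ with the same bound. The vectors $\alpha(a)=c\sqrt n\,\tilde a$ and $\beta(b)=c\sqrt n\,\tilde b$ lie in $[-1,1]^n$, and orthogonality gives

$$\frac1n\sum_{k=1}^n\alpha_k(a)\beta_k(b)=c^2\langle a,b\rangle .$$

Let $a_j,b_i$ be unit vectors in the directions of $X_j,Y_i$. Choose $\theta_i\in[0,1]$ with $\theta_i\|Y_i\|=\frac\nu2\|X_i\|$, and set

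$$\Phi_k=\mathrm{diag}_j\big(\alpha_k(a_j)\big),\qquad\Psi_k=\mathrm{diag}_i\big(\theta_i\beta_k(b_i)\big),\qquad M=\frac1n\sum_k\Psi_kW\Phi_k .$$

Then

$$(M[X])_i=c^2\theta_i\sum_jW_{ij}\langle X_j,b_i\rangle=c^2\theta_i\|Y_i\|=\frac{c^2\nu}{2}\|X_i\| .$$

So $M$ has the eigenvalue $c^2\nu/2$. For $\mathcal G=\{\Phi_l\Psi_k:1\le l,k\le n\}$, expanding the power gives

$$\|M^{T+1}\|\le\|W\|\max_{G_t\in\mathcal G}\|G_TW\cdots G_1W\| .$$

Hence $\rho_{\mathcal G}\ge c^2\nu/2$.

Let the $2n+1$ columns of $B$ be the diagonals of the matrices $\Phi_k$ and $\Psi_k$, together with $\mathbf 1$. For $\varphi,\psi\in[-1,1]$,

$$\varphi\psi=\frac12\sum_{\epsilon,\epsilon'=\pm1}\epsilon\epsilon'\int_0^2t\ \mathbb I\{\epsilon\varphi+\epsilon'\psi-t>0\}\,dt .$$

Apply this identity to the diagonal entries of $\Phi_l$ and $\Psi_k$. For all but finitely many $t$, the indicators form a forced pattern. The coefficients have total absolute mass 4. By (3) and (4), $\rho_{\mathcal G}\le4g$. Therefore $\nu\le8c^{-2}g$. ∎

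### B.4 Proof of Theorem 3

Define

$$N(z)=\sup_{k\ge0}r^{-k}\max_{\Delta_0,\dots,\Delta_k}\|C\Delta_kW\cdots\Delta_1W\Delta_0z\| .$$

Then

$$N(\Delta z)\le N(z),\quad N(Wz)\le rN(z),\quad N(Bu)\le\Gamma\|u\|,\quad\|Cz\|\le N(z).$$

Patterns with one active node isolate a single path. A path from an input to node $j$ shows that $N(e_j)<\infty$ for the coordinate vector $e_j$. A path from $j$ to an output shows that $N(e_j)>0$. Since $N(z)\ge|z_j|N(e_j)$, it follows that $N$ is a norm.

Apply Lemma 1 to the following forms in $(z,u)$:

$$(Wz/a+Bu)_i^2-z_i^2\quad(1\le i\le h),\qquad\|Cz\|^2-\gamma^2\|u\|^2 .$$

In case (ii), there is $(X,U)\ne0$ with $[X]\le[WX/a+BU]$ and $\gamma\|U\|_F\le\|CX\|_F$. The second inequality forces $X\neq0$. By (9) and Lemma 2,

$$\bar N([X])\le\frac{2K_Gr}{a}\bar N([X])+2\Gamma\sqrt{\pi/2}\,\|U\|_F,\qquad\gamma\|U\|_F\le\sqrt{\pi/2}\,\bar N([X]).$$

These imply $1\le2K_Gr/a+\pi\Gamma/\gamma$, contrary to the choice of γ.

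So case (i) holds. Normalize the last coefficient to one, and write the others as $D_{ii}^2$. For $(z,u)\ne0$,

$$\|D(Wz/a+Bu)\|^2+\|Cz\|^2<\|Dz\|^2+\gamma^2\|u\|^2 .$$

Taking $u=0$ gives $\|DWD^{-1}\|<a$ and $\|CD^{-1}\|<1$. Taking $z=0$ gives $\|DB\|<\gamma$. ∎

### B.5 Proof of Theorem 4

Rescalings preserve Γ, so $\Gamma\le\Pi$. For $1\le\ell\le L$, define the seminorm

$$N_\ell(z)=\max_{\Delta_\ell,\dots,\Delta_L}\|W_L\Delta_L\cdots W_\ell\Delta_\ell z\| .$$

Patterns do not increase it, and

$$N_1(W_0u)\le\Gamma\|u\|,\qquad N_{\ell+1}(W_\ell z)\le N_\ell(z),\qquad\|W_Lz\|\le N_L(z). \tag{14}$$

Assume $\Pi>0$. Apply Lemma 1 to the forms $(W_{\ell-1}z_{\ell-1})_i^2-z_{\ell,i}^2$ and $\|W_Lz_L\|^2-\Pi^2\|z_0\|^2$. Case (i) gives positive diagonal matrices with $\|D_{\ell+1}W_\ell D_\ell^{-1}\|<1$ for all $\ell$, where $D_0=\Pi I$ and $D_{L+1}=I$. This contradicts the definition of Π.

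So case (ii) gives matrices, not all zero, with

$$[X_\ell]\le[W_{\ell-1}X_{\ell-1}],\qquad\Pi\|X_0\|_F\le\|W_LX_L\|_F .$$

Here $X_0\ne0$, since otherwise all of them vanish. By (9), (14) and Lemma 2,

$$\bar N_1([X_1])\le2\sqrt{\pi/2}\,\Gamma\|X_0\|_F,$$

$$\bar N_{\ell+1}([X_{\ell+1}])\le2K_G\bar N_\ell([X_\ell]),$$

$$\|W_LX_L\|_F\le\sqrt{\pi/2}\,\bar N_L([X_L]).$$

Chaining these inequalities proves the upper bound.

For sharpness, fix $A\neq0$ and pad it with zeros to a large order $n$. Let $G$ be an $n\times k$ matrix with unit rows. Take

$$W_0=EG,\qquad W_1=\dots=W_{L-1}=EAR,\qquad W_L=G^\top R. \tag{15}$$

Every $R\Delta E$ has norm at most one from $\ell_1$ to $\ell_\infty$. Hence $\Gamma\le\|G\|_{2\to1}^2\,\mathrm{opt}(A)^{L-1}$.

Now feed the matrix $I_k$ through the layers. At each hidden layer, the current matrix has the form $EZ$. Replace it by $Z\star U$, with $U$ optimal for $\mathrm{sdp}(A)$, except at the last hidden layer, where we use $Z\star G$. By (10), the output is

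$$2n\,(2\,\mathrm{sdp}(A))^{L-1}\,G^\top G.$$

The replacements preserve row lengths, so they preserve the Frobenius norm under every rescaling. Since $\|I_k\|_F=\sqrt k$ and $\|G^\top G\|_F\ge n/\sqrt k$,

$$\Pi\ge\frac{2n^2}{k}(2\,\mathrm{sdp}(A))^{L-1}.$$

Choose the rows of $G$ independently and uniformly on the sphere. By the uniform law of large numbers, $\|G\|_{2\to1}/n$ converges as $n\to\infty$ to the mean absolute value of one coordinate. This mean is asymptotic to $\sqrt{2/(\pi k)}$ as $k\to\infty$. So the supremum of $\Pi/\Gamma$ is at least $\pi(2\,\mathrm{sdp}(A)/\mathrm{opt}(A))^{L-1}$. Take the supremum over $A$. ∎

### B.6 Proof of Theorem 5

Put $q=K_G+\frac12$. The terms containing the multipliers in (6) and (7) vanish when $z'=\Delta Wz$ and $z_\ell=\Delta_\ell W_{\ell-1}z_{\ell-1}$. This proves $\rho\le\tau$ and $\Gamma\le\Gamma_{\rm sdp}$.

**The recurrent bound.** Suppose that $\tau>q\rho$. Choose $r>\rho$ and $t$ with $qr<t<\tau$. Define $N$ by (12), with patterns in place of sign matrices. Then $N(\Delta z)\le N(z)$ and $N(Wz)\le rN(z)$, so by (9),

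$$\bar N(W^kz)\le2r^k\bar N(z)\qquad(k\ge1). \tag{16}$$

The factor 2 is paid only once in (16), however large $k$ is.

Apply Lemma 1 to the matrix-valued form $z'z'^\top-t^2zz^\top$ and the scalar forms $2z'_i(Wz-z')_i$. Case (i) would make $t$ feasible in (6). So there is $(X,X')\ne0$ such that, with $Y=WX$,

$$X'X'^\top\succeq t^2XX^\top,\qquad\langle X_i',Y_i-X_i'\rangle\ge0\quad\text{for all }i.$$

The first condition gives $tX=X'Q$ for some $Q$ with $\|Q\|\le1$. Indeed, $X'^\top v\mapsto tX^\top v$ is a well-defined contraction, and we extend it by zero to obtain $Q^\top$.

The second condition says that $Z=X'-Y/2$ satisfies $[Z]\le[Y]/2$. In particular $Y\ne0$, since otherwise $X'=X=0$.

We have $tY=W(Y/2+Z)Q$. Iterating this identity gives

$$Y=2\sum_{k\ge1}(2t)^{-k}\,W^kZQ^k ,$$

where the remainder tends to zero by (16). Right multiplication by $Q$ does not increase row lengths. By Lemma 2 and (16),

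$$\bar N([Y])\le2\sum_{k\ge1}(2t)^{-k}\cdot2K_Gr^k\cdot\tfrac12\bar N([Y])=\frac{K_Gr}{t-r/2}\,\bar N([Y]).$$

This forces $t\le qr$, a contradiction.

**The feedforward bound.** Let $0<\gamma<\Gamma_{\rm sdp}$. Apply Lemma 1 to the form $\|W_Lz_L\|^2-\gamma^2\|z_0\|^2$ and the forms $2z_{\ell,i}(W_{\ell-1}z_{\ell-1}-z_\ell)_i$. Case (i) would make γ feasible in (7). So there are matrices $X_0,\dots,X_L$, not all zero, such that, with $Y_{\ell+1}=W_\ell X_\ell$,

$$X_\ell=Y_\ell/2+Z_\ell,\quad[Z_\ell]\le[Y_\ell]/2\quad(1\le\ell\le L),\qquad\|Y_{L+1}\|_F\ge\gamma\|X_0\|_F .$$

As before, $X_0\ne0$. Normalize $\|X_0\|_F=1$. Unrolling gives

$$Y_\ell=2^{1-\ell}W_{\ell-1}\cdots W_0X_0+\sum_{k=1}^{\ell-1}2^{k+1-\ell}W_{\ell-1}\cdots W_kZ_k .$$

Put $m_\ell=\bar N_\ell([Y_\ell])$, using the seminorms of B.5. By (9), (14) and Lemma 2,

$$m_\ell\le2^{1-\ell}\sqrt{2\pi}\,\Gamma+K_G\sum_{k=1}^{\ell-1}2^{k+1-\ell}m_k .$$

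The sequence satisfying this recursion with equality is geometric with ratio $q$. Hence $m_\ell\le\sqrt{2\pi}\,\Gamma q^{\ell-1}$.

At the output, the Euclidean case of Lemma 2 gives

$$\gamma\le2^{-L}\Gamma+\sqrt{\pi/2}\sum_{k=1}^L2^{k-L}\frac{m_k}{2}\le2^{-L}\Gamma\Big(1+\frac\pi2\sum_{k=1}^L2^kq^{k-1}\Big).$$

Finally, $\pi/2\le K_G$ and $K_G2^kq^{k-1}=(2q)^k-(2q)^{k-1}$. The sum telescopes, and $\gamma\le q^L\Gamma$. ∎

### B.7 Proof of Theorem 6

It is NP-hard to approximate $\mathrm{opt}(A)$ within any factor below $\pi/2$, even for positive semidefinite $A$ (Briët et al., 2017). Under the Unique Games Conjecture, it is NP-hard for general $A$ within any factor below $K_G$ (Raghavendra & Steurer, 2009).

The matrix $W_A$ is computable in polynomial time, and $\rho(W_A)=\mathrm{opt}(A)$ by Proposition 1. This proves the recurrent statement.

For the feedforward statement, take $G=e_1$ in (15). Then

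$$\Gamma=\max|e_1^\top Q_LAQ_{L-1}\cdots AQ_1e_1|,$$

where the $Q_\ell$ range over matrices with entries in $\{0,\pm1\}$. As in B.1, this is at most $\mathrm{opt}(A)^{L-1}$. Equality holds for $Q_1=\alpha e_1^\top$, $Q_L=e_1\beta^\top$ and $Q_\ell=\alpha\beta^\top$ otherwise, where $\alpha,\beta$ are optimal signs. Taking the $(L-1)$-th root of an estimate of Γ completes the reduction. ∎

## C Computational Cost

Patterns preserve the block triangular form of $W$, so ρ is the maximum of its values on the strongly connected components. A component without edges contributes zero.

Consider a component with at least one edge, and let $w$ be its smallest nonzero weight in absolute value. Following a cycle with single-node patterns gives $\rho\ge w$. Taking $P=\Lambda=I$ in (6) gives $\tau\le\|W\|$. We may therefore bisect on $[w,2\|W\|_F]$.

It remains to check that the semidefinite programs are well enough conditioned. Below, "poly" denotes a polynomial in the input length and $\log(1/\varepsilon)$.

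Let $(P,\Lambda)$ satisfy (6) for some $r$ in this interval, with $\max_iP_{ii}=1$. Substituting $(z,z')=(0,e_i)$, and then $z'=\frac12(Wz)_ie_i$, gives

$$P_{ii}\le2\Lambda_{ii},\qquad\Lambda_{ii}(Wz)_i^2\le2r^2z^\top Pz .$$

With $z=e_j$, these give

$$P_{ii}W_{ij}^2\le2\Lambda_{ii}W_{ij}^2\le4r^2P_{jj}.$$

By strong connectivity, all $P_{ii}$ and $\Lambda_{ii}$ lie between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$.

Put $\delta=\varepsilon\min_i\Lambda_{ii}/h$, so that $\delta\|Wz\|^2\le2\varepsilon r^2z^\top Pz$. At the rate $(1+\varepsilon)r$, the pair $(P+\delta I,\Lambda+\delta I)$ makes the left side of (6) at most

$$-\delta\big(\|z'-Wz\|^2+r^2\|z\|^2\big).$$

Thus, at every tested rate above $(1+\varepsilon)\tau$, the feasible set contains a ball of radius $2^{-\mathrm{poly}}$ within distance $2^{\mathrm{poly}}$ of the origin. The ellipsoid method then finds a feasible point in polynomial time. Conversely, any feasible point certifies that the tested rate is at least τ. Bisection gives the stated accuracy and running time. ∎
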